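# The Limits of Multi-Step Bootstrap: Gap-Dependent Bounds for Robust and Risk-Averse Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Ma and Du (2021) showed that when every state of a tabular Markov decision process (MDP) has one optimal action, Monte Carlo rollouts remove the $S/\Delta_{\min}$ term from gap-dependent regret. Only the sum of inverse gaps remains. We determine how far this extends when the expectation in the Bellman equation is replaced by a risk measure, as in robust and risk-averse reinforcement learning.

Among law-invariant coherent risk measures, the improvement holds for the expectation alone. For any other, every algorithm has regret $\Omega(S/(\Delta_{\min}\log S))$ on some MDP with three levels, two actions, no ties and a single small gap. For risk measures with smoothness $\beta\in[1,2]$, we give an algorithm whose extra regret at fixed horizon is $\widetilde O(S\Delta_{\min}^{1-2/\beta})$, independently of the number of episodes. This rate is optimal up to logarithms. For optimized certainty equivalents with risk aversion locally bounded below, we show that the Hölder exponent of the utility determines the regret exponent exactly.

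## 1 Introduction

In episodic reinforcement learning (RL), the regret over $K$ episodes is logarithmic in $K$ when suboptimal actions lose by a margin. Let $\Delta(s,a)$ be the suboptimality gap of a state-action pair, let $\Delta_{\min}$ be the smallest positive gap, and put
$$\Gamma=\sum_{(s,a):\,\Delta(s,a)>0}\frac1{\Delta(s,a)}.$$
Contextual bandits admit regret $O(\Gamma\log K)$. In MDPs with $S$ states, $A$ actions and horizon $H$, Simchowitz and Jamieson (2019) showed that optimistic algorithms must pay a further $\Omega(S/\Delta_{\min})$. Xu, Ma and Du (2021) showed that other algorithms need not. Their Adaptive Multi-step Bootstrap (AMB), as repaired by Zhang, Zheng and Xue (2025), has regret
$$\widetilde O\Big(\big(\Gamma+|Z_{\rm mul}|/\Delta_{\min}+SA\big)\,\mathrm{poly}(H)\log K\Big),\tag{1.1}$$
where $Z_{\rm mul}$ consists of the optimal pairs at states with several optimal actions.

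AMB rests on the following fact. Once the optimal actions below a pair are known, its value is the mean of one observable return, however many states lie below it. This uses linearity of expectation. Robust and risk-averse RL replace the expectation over the next state by a nonlinear risk measure $\rho$. Optimistic methods survive this change, but the best gap-dependent bound we know for general $\rho$ is of order $S^2A\log K/\Delta_{\min}$ (Liang and Luo, 2023). We therefore ask:

> **For which Bellman equations can the $S/\Delta_{\min}$ term be removed?**

### 1.1 Our Contributions

Our lower bounds use instances on which (1.1) is especially strong. Let $\mathcal M(S,H,\Delta)$ be the class of MDPs with at most $S$ states, two actions and horizon $H$ such that:

- every state has a unique optimal action;
- the positive gap at the initial state is at least $\Delta$;
- every other positive gap is at least $1/4$.

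On this class $Z_{\rm mul}=\varnothing$ and $\Gamma\le1/\Delta+4S$. Let $\mathfrak R_K(S,H,\Delta)$ be its minimax expected regret. Section 3 defines the remaining terms. All risk measures in this paper are law-invariant.

**A Lower Bound for All Algorithms.**

**Theorem 1.1.** *Let $\rho$ be a coherent risk measure other than the expectation and the minimum. There are $c,S_0>0$, depending only on $\rho$, such that for $S\ge S_0$, $\Delta\le c/\log^2S$ and $K\ge S/\Delta^2$,*
$$\mathfrak R_K(S,3,\Delta)\ \ge\ \frac{c\,S}{\Delta\log S}.$$

For $\Delta=1/S$ and $K=S^3$, the bound (1.1) would give $\widetilde O(S)$, whereas the regret is $\Omega(S^2/\log S)$. The theorem covers conditional value at risk (CVaR). It also covers KL, $\chi^2$ and total variation uncertainty balls of any fixed small radius. The minimum is worse still, since it forces regret linear in $K$ (Appendix B.2). Thus (1.1) singles out the expectation among coherent risk measures.

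**A Matching Algorithm.**

**Theorem 1.2.** *If $\rho$ is $(\beta,B,L)$-smooth, then on every MDP, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}_K\le C\Big[\Big(\Gamma+\frac{|Z_{\rm mul}|}{\Delta_{\min}}\Big)\log(SAK)+B^{2/\beta}S\,\Delta_{\min}^{1-2/\beta}\log^2\!\big(SA(2+\Delta_{\min}^{-1})\big)\Big],$$
*where $C$ depends only on $H$ and $L$.*

The expectation has $B=0$, which gives back (1.1) at fixed horizon. Every Lipschitz risk measure has $\beta=1$, so Theorem 1.1 is tight for these up to logarithms.

The last term does not grow with $K$. It therefore cannot be detected by an argument about the limiting coefficient of $\log K$, such as the one Xu, Ma and Du use for $Z_{\rm mul}$.

**The Exact Role of Smoothness.** The intermediate rates are also necessary. Let $\rho_u$ be the optimized certainty equivalent with utility $u$.

**Theorem 1.3.**

*(a) Let $1<\beta<2$, $u(x)=(1-(1-x)_+^\beta)/\beta$ and $\rho=\rho_u$. There are $c,S_0>0$, depending only on $\beta$, such that*
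$$\mathfrak R_K(S,12,\Delta)\ge c\,S\Delta^{1-2/\beta}/\log S$$
*whenever $S\ge S_0$, $\Delta\le c/\log^2S$, $K\ge S/\Delta^2$ and $cS\Delta^{1-2/\beta}\ge(\log^2S)/\Delta$.*

*(b) Let $u$ be any regular utility and $\rho=\rho_u$. Let $\beta(u)$ be the supremum of the $\beta\in[1,2]$ for which $u'$ is locally $(\beta-1)$-Hölder. Then*
$$\sup_H\ \limsup_{S\to\infty}\frac{\log\mathfrak R_{S^3}(S,H,1/S)}{\log S}=\frac2{\beta(u)}.$$

The last condition in (a) only excludes cases where the new term is at most the bandit term $1/\Delta$, up to logarithms. The table lists the resulting costs at fixed horizon, in the parameter ranges of the theorems.

| Backup over the next state | Regret beyond (1.1) |
|---|---|
| Expectation | none |
| KL penalty (entropic risk) or $\chi^2$ penalty | $\widetilde O(S)$ |
| $p$-th power penalty, $p>2$ | $\widetilde\Theta(S/\Delta_{\min}^{1-2/p})$ |
| CVaR, or any Lipschitz coherent $\rho\ne\mathbb E$ | $\widetilde\Theta(S/\Delta_{\min})$ |
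| $(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}$, $\lambda\le1/2$ | $\widetilde\Theta(\lambda^2S/\Delta_{\min})$ |
| KL, $\chi^2$ or total variation ball | $\widetilde\Omega(S/\Delta_{\min})$ |

### 1.2 Main Challenges and Technique Overview

#### 1.2.1 The Known Hard Examples

In the example of Simchowitz and Jamieson, a slightly suboptimal action leads to many states of equal value. Risk aversion does not make this instance hard. A coherent $\rho$ is at most the mean, so an ordinary rollout still certifies that the action is bad. The tree of Xu, Ma and Du is hard for every consistent algorithm, but it needs ties.

#### 1.2.2 Gap-dependent Upper Bound

We run Monte Carlo through a linearization of $\rho$ at the current estimates. An error $\epsilon$ at a state with known optimal action then biases the return by $O(\epsilon^\beta)$. To resolve an upstream gap $\Delta$, each such state needs about $\Delta^{-2/\beta}$ visits, and each visit costs $\Delta$.

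To keep $\log K$ out of this cost, we do not require each downstream estimate to be accurate with high probability. We show instead that their excess errors have total squared norm $O(\log(SAK))$, which the usual bonus absorbs.

#### 1.2.3 Gap-dependent Lower Bound

Every coherent $\rho\ne\mathbb E$ values a fair bet of size $\theta$ at $-\kappa|\theta|$, with $\kappa>0$. We place many small unknown bets below one action. Evaluating that action then resembles estimating an $\ell_1$ norm, which is hard by moment matching.

The obstacle is that $\rho$ is applied a second time, across the bets, and we have no formula for it. We add a staircase of known rewards. Law invariance then forces the dual weights of $\rho$ to be nearly constant on most steps, so the second application preserves the difference in $\ell_1$ norms.

## 2 Related Work

For the expectation, Dann et al. (2021) and Tirinzoni et al. (2021) refine the notion of gap and the asymptotic lower bounds. Chen et al. (2025) sharpen the dependence on horizon and variance. Wagenmaker and Foster (2023) study finite-time costs that asymptotic bounds miss.

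Nonlinear Bellman equations of our form come from Iyengar (2005), Nilim and El Ghaoui (2005) and Ruszczyński (2010). Du, Wang and Huang (2023) and Xu, Gao and He (2023) give worst-case regret bounds. Mortensen and Talebi (2026) study sample complexity, and Fei and Xu (2022) prove gap-dependent bounds for entropic risk.

The closest work is Liang and Luo (2023). Besides the upper bound quoted above, they prove an asymptotic lower bound that sums the inverse gaps of the first level. That bound is compatible with (1.1).

Our algorithm takes decided states, adaptive rollouts and widest-interval selection from AMB. Clipping is due to Simchowitz and Jamieson, and updating in stages follows Zhang, Zhou and Ji (2020). The linearized return is a one-step correction, as in doubly robust evaluation (Jiang and Li, 2016; Bennett et al., 2024). The effect of smoothness on plug-in bias is familiar from nested simulation (Hu, Chen and He, 2020). Our testing argument follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

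## 3 Preliminary

The $S$ states are partitioned into levels $1,\dots,H$, and there are $A\ge2$ actions. Each episode starts at $s_1$, moves one level per step, and ends in a terminal state of value zero. Rewards lie in $[0,1]$ and have means $r(s,a)$.

A *risk measure* $\rho$ is a function of the law of a finitely supported real random variable. It is monotone and satisfies $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. It is *coherent* if it is also concave and positively homogeneous in $X$. It is *$L_0$-Lipschitz* if $|\rho(X)-\rho(Y)|\le L_0\mathbb E|X-Y|$. An uncertainty ball defines the coherent measure $\inf_Q\mathbb E_QX$, where $Q\ll P$ ranges over a divergence ball around the nominal law $P$.

With $s'$ drawn from the transition law of the pair in question, define
$$V^\pi(s)=r(s,\pi(s))+\rho(V^\pi(s')),\qquad Q^*(s,a)=r(s,a)+\rho(V^*(s')),\qquad V^*(s)=\max_aQ^*(s,a).$$
The gap is $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and we assume some gap is positive. The learner knows $\rho$ and $K$, and plays a policy $\pi_k$ in episode $k$. Its regret is
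$$\mathrm{Regret}_K=\sum_{k\le K}\big(V^*(s_1)-V^{\pi_k}(s_1)\big).$$

Write $\mathrm{Kol}(X,X')$ for the supremum distance between distribution functions.

**Definition 3.1 (Smoothness).** Let $1\le\beta\le2$, $L\ge1$ and $0\le B\le L$. We call $\rho$ *$(\beta,B,L)$-smooth* if the following hold for variables with values in $[0,H]$.

1. If $X\ge Y$, then $\rho(X)-\rho(Y)\le L\,\mathbb E[X-Y]$.
2. For each finitely supported law $\mu$ there are functions $\psi_\mu,w_\mu:[0,H]\to[-L,L]$ such that, for all pairs $(X,\hat X)$ and $(X',\hat X')$ with $\hat X'\sim\mu$,
$$\big|\rho(X)-\mathbb E[\psi_\mu(\hat X)+w_\mu(\hat X)X]\big|\le B\big(\mathrm{Kol}(X,X')^\beta+\mathbb E|X-\hat X|^\beta+\mathbb E|X'-\hat X'|^\beta\big).\tag{3.1}$$

In the algorithm, $X$ is the true value of the next state and $\hat X$ is its estimate. The primed variables are their counterparts in past data.

The *optimized certainty equivalent* (Ben-Tal and Teboulle, 2007) is
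$$\rho_u(X)=\sup_\eta\{\eta+\mathbb E\,u(X-\eta)\}.$$
We call $u$ *regular* if it is concave, nondecreasing and $C^1$, with $u(0)=0$ and $u'(0)=1$, and if its absolute risk aversion is locally bounded below. The last condition means that for each $R$ there is $a>0$ such that $u'(y)\le e^{-a(y-x)}u'(x)$ for $-R\le x\le y\le R$.

The entropic utility $1-e^{-x}$ is regular. So is $(1-(1-x)_+^\beta)/\beta$ for $1<\beta\le2$. It corresponds to the robust penalty $(\mathbb E_P(dQ/dP)^p-1)/p$ with $p=\beta/(\beta-1)$.

**Proposition 3.2.**

*(a) If $\rho$ is $L_0$-Lipschitz and $0\le\lambda\le1$, then $(1-\lambda)\mathbb E+\lambda\rho$ is $(1,\lambda L_0H,L_0H)$-smooth.*

*(b) If $u$ is regular and $u'$ is locally $(\beta-1)$-Hölder, then $\rho_u$ is $(\beta,L,L)$-smooth for some $L=L(u,\beta,H)$.*

The proof is in Appendix C.

## 4 Algorithm and Analysis Sketch

Write $z=(s,a)$, and let $z_{k,h}=(s_{k,h},a_{k,h})$ be the pair played at level $h$ of episode $k$. Split the episodes that visit $z$, in order, into blocks $\mathcal B_0(z),\mathcal B_1(z),\dots$ with $|\mathcal B_j|=2^j$. Blocks with negative index are empty. The *phase* of $z$ is its number of completed blocks.

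For a pair in phase $j$ and a sequence $x=(x_k)$, put
$$\mathsf T_zx=2^{-j}\sum_{k\in\mathcal B_{j-1}(z)\cup\mathcal B_{j-2}(z)}x_k.$$
Set
$$\iota=2+\log(SAK),\qquad \ell_j=\log\big(4SA(j+2)^2\big),\qquad b_j=B\min\{1,\ell_j2^{-j}\}^{\beta/2}.$$
The constant $\Lambda=\Lambda(H,L)\ge1$ is fixed in Appendix A.3.

**Algorithm 1 (Linearized Multi-step Bootstrap).** Initially each set $\mathcal A(s)$ contains all actions. In episode $k$, do the following.

1. **Estimate.** For a pair $z$ on level $h$ in phase $j$, let $\hat Q(z)$ be the average of $G_{\cdot,h}$ over $\mathcal B_{j-1}(z)$, projected onto $[0,H]$. Let $\mu(z)$ be the empirical law of $\hat v_{\cdot,h+1}$ over that block. For $j=0$, use $\hat Q=0$ and the point mass at zero. Set
$$U(z)=\mathsf T_zd_{\cdot,h},\qquad W(z)=\Lambda\big(U(z)+\sqrt{\iota2^{-j}}\big).$$
2. **Eliminate.** Remove $a$ from $\mathcal A(s)$ if $(\hat Q+W)(s,a)<\max_{a'\in\mathcal A(s)}(\hat Q-W)(s,a')$. Call $s$ *decided* if $|\mathcal A(s)|=1$.
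3. **Collect data.** Play $\pi_k(s)\in\arg\max_{a\in\mathcal A(s)}W(s,a)$. Record $\hat v_{k,h}=\max_{a\in\mathcal A(s_{k,h})}\hat Q(s_{k,h},a)$, and set $\hat v_{k,H+1}=Y_{k,H+1}=0$.
4. **Form returns.** For $h=H,\dots,1$, let $z=z_{k,h}$, with the phase $j$ and law $\mu=\mu(z)$ from step 1. Set
$$G_{k,h}=r_{k,h}+\psi_\mu(\hat v_{k,h+1})+w_\mu(\hat v_{k,h+1})Y_{k,h+1},\qquad d_{k,h}=\sum_{h'=h+1}^Hc_{k,h'},$$
$$(Y_{k,h},c_{k,h})=\begin{cases}(G_{k,h},\ U(z)+b_j)&\text{if }s_{k,h}\text{ is decided},\\(\hat v_{k,h},\ W(z))&\text{otherwise.}\end{cases}$$

The number $c_{k,h}$ is the error that level $h$ reports to the earlier levels.

### 4.1 Proof Outline

The lemmas below are proved in Appendix A. Constants $C$ depend only on $H$ and $L$, and may change from line to line.

**Key notation.** Let $\mathbb E_{k,h}$ denote expectation given the history up to $z_{k,h}$. Call an episode *valid* if $|\hat Q(z)-Q^*(z)|\le W(z)$ for all $z$ in its step 1. Put $\epsilon_{k,h}=|\hat v_{k,h}-V^*(s_{k,h})|$.

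Let $q_j(z)$ be the Kolmogorov distance between the law of $V^*(s')$ after $z$ and its empirical law over $\mathcal B_j(z)$, with $q_{-1}=1$. For $z=z_{k,h}$ and $k\in\mathcal B_j(z)$, define
$$m_{k,h}=B\Big(q_{j-1}(z)^\beta+2^{1-j}\sum_{k'\in\mathcal B_{j-1}(z)}\epsilon_{k',h+1}^\beta\Big),$$
$$e_{k,h}=\begin{cases}B\epsilon_{k,h}^\beta+m_{k,h}&\text{if }s_{k,h}\text{ is decided},\\ \epsilon_{k,h}&\text{otherwise,}\end{cases}\qquad f_{k,h}=\sum_{h'=h+1}^He_{k,h'}.$$
Thus $e$ and $f$ are the true errors corresponding to the reported errors $c$ and $d$. On every sample path,
$$|G_{k,h}|\le C,\qquad f_{k,h}\le C,\qquad B\epsilon_{k,h+1}^\beta\le Cf_{k,h}.\tag{4.1}$$

For a completed block of a pair $z$ on level $h$, put
$$\chi_j(z)=2^{-j}\Big(\sum_{k\in\mathcal B_j}(G_{k,h}-\mathbb E_{k,h}G_{k,h})\Big)^2+2^{-j}\Big(\sum_{k\in\mathcal B_j}(f_{k,h}-\mathbb E_{k,h}f_{k,h})\Big)^2+2^jq_j(z)^2.$$

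The first lemma gives all blocks one shared budget for large deviations.

**Lemma 4.1 (Concentration).** *On an event $\mathcal E$ of probability at least $1-1/K$, there are $\xi_j(z)\ge0$ with $\chi_j(z)\le C\ell_j+\xi_j(z)$ for every completed block, and $\sum_{z,j}\xi_j(z)\le C\iota$.*

**Lemma 4.2 (Bias).** *If episodes $1,\dots,k$ are valid, then*
$$|\mathbb E_{k,h}G_{k,h}-Q^*(z_{k,h})|\le m_{k,h}+C\,\mathbb E_{k,h}f_{k,h}.$$

**Lemma 4.3 (Validity).** *For a suitable $\Lambda$, all episodes are valid on $\mathcal E$.*

**Lemma 4.4 (Summing the reported errors).** *On $\mathcal E$, for every $h$ and $y>0$, we have $\sum_k(c_{k,h}-y)_+\le CR(y)$, where*
$$R(y)=\iota\big(\Gamma+|Z_{\rm mul}|/y\big)+SB^{2/\beta}y^{1-2/\beta}\log^2\big(SA(2+1/y)\big).$$

A suboptimal action is played only when $c_{k,h}$ is at least a quarter of its gap. Theorem 1.2 then follows by taking $y=\Delta_{\min}/8$.

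## 5 Lower Bound

For coherent $\rho$, let $\kappa=-\rho(X)$ with $X$ uniform on $\{-1,1\}$. For an integer $d\ge1$, let $\gamma_d=\rho(\mathrm{Ber}(d/(d+1)))$.

**Lemma 5.1.** *If $\rho$ is not the expectation, then $0<\kappa\le1$. If $\rho$ is not the minimum, then $\gamma_d>0$ for some $d$.*

Together with this lemma, the next theorem implies Theorem 1.1.

**Theorem 5.2.** *Let $\rho$ be coherent, with $\kappa>0$ and $\gamma_d\ge\gamma>0$. There is an absolute constant $c>0$ such that, for $S\ge S_0(d,\gamma)$, $\Delta\le c\kappa\gamma^2/(d\log^2S)$ and $K\ge S/\Delta^2$,*
$$\mathfrak R_K(S,3,\Delta)\ge c\,\kappa^2\gamma^2\frac S{\Delta\log S}.$$
*This holds even if the learner knows the transitions.*

For $(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}$ with $\lambda\le1/2$, we can take $d=1$ and $\gamma=1/4$, and $\kappa$ is proportional to $\lambda$. The resulting factor $\lambda^2$ matches Theorem 1.2.

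**The hard instance.** At every state other than $s_1$, the two actions have the same transitions and $a_2$ pays zero. A *chain* is a deterministic path to level $H$ on which $a_1$ pays fixed amounts in $[1/4,1]$.

Let $\theta\in[-t,t]^n$, and divide $[n]$ into $J$ equal groups. The MDP $M_\theta$ has a chain on levels 2 and 3 of value $1/2$, together with the following states.

- **Level 3.** At $y_i^\pm$, action $a_1$ pays $\mathrm{Ber}(1/2\pm\theta_i)$.
- **Level 2.** At $y_i$, with $i$ in group $j$, action $a_1$ pays $1/4+j/(4J)$. The next state is $y_i^+$ or $y_i^-$ with equal probability.
- **Level 1.** At $s_1$, action $a_1$ pays $\tau$ and enters the chain. Action $a_2$ pays zero. It enters the chain with probability $1/(d+1)$, and otherwise moves to a uniformly random $y_i$.

Every choice after the first is easy, but the first depends on all the numbers $|\theta_i|$. Appendix B sets the parameters and proves Theorems 5.2 and 1.3.

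## 6 Conclusion

The $S/\Delta_{\min}$ term that AMB removes is necessary for every coherent risk measure other than the expectation. For smoother backups it decreases to $S\Delta_{\min}^{1-2/\beta}$.

Our bounds match only at fixed horizon and up to logarithms. The constant in our upper bound grows at least exponentially in $H$, and Algorithm 1 does not have the small memory of AMB. For non-Lipschitz measures, including the divergence balls above, we prove only the lower bound.

## Appendix A. Missing Proofs in Section 4.1

We use two elementary facts.

First, suppose episodes $1,\dots,k$ are valid. Then no optimal action has been removed. A surviving action $a$ has gap at most $2W(s,a)+2W(s,a^*)$, where $a^*$ is optimal. The played action has the largest width, so in episode $k$,
$$\epsilon_{k,h}\le W(z_{k,h}),\qquad \Delta(s_{k,h},a)\le4W(z_{k,h})\quad\text{for all }a\in\mathcal A(s_{k,h}).\tag{A.1}$$

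Second, let $(\mathsf T_hx)_k$ be $\mathsf T_{z_{k,h}}x$, evaluated at the start of episode $k$. On each sample path, $\mathsf T_h$ is a nonnegative lower triangular matrix with row sums at most 1 and column sums at most 2. For $x\ge0$ and $y>0$, Jensen's inequality gives
$$\|\mathsf T_hx\|_2^2\le2\|x\|_2^2,\qquad\sum_k((\mathsf T_hx)_k-y)_+\le2\sum_k(x_k-y)_+.\tag{A.2}$$

### A.1 Proof of Lemma 4.1

Fix a level $h$ and one of the three summands of $\chi$. Denote this summand by $\chi'_\omega$, where $\omega=(z,j)$. We claim that for some $a=1/C$ and every fixed finite set $\Omega$ of blocks on this level,
$$\mathbb E\exp\Big(a\sum_{\omega\in\Omega}\chi'_\omega\Big)\le2^{|\Omega|}.\tag{A.3}$$

For the third summand, draw the successive next states of each pair in advance. The $q_j(z)$ are then defined for all blocks and are independent. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(2^jq_j^2>x)\le2e^{-2x}$. This implies (A.3) for $a\le2/3$.

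For either of the other summands, write $\chi'_\omega=M_\omega^2$. Here $M_\omega$ is $2^{-j/2}$ times the centered sum over the visits of the block that occur. For fixed reals $g_\omega$, the sum $\sum_\omega g_\omega M_\omega$ is a martingale with at most one increment per episode. By (4.1), its increments have predictable bounds whose squares sum to at most $C^2\|g\|_2^2$. Hoeffding's lemma gives
$$\mathbb E\exp\Big(\sum_\omega g_\omega M_\omega\Big)\le\exp(C^2\|g\|_2^2/2).$$
Integrating over $g\sim N(0,2aI)$ bounds the left side of (A.3) by $(1-2aC^2)^{-|\Omega|/2}$. This proves the claim for $a\le1/(4C^2)$.

Expanding a product and applying (A.3), we obtain
$$\mathbb E\exp\Big(\sum_\omega(a\chi'_\omega-\ell_j)_+\Big)\le\mathbb E\prod_\omega\big(1+e^{a\chi'_\omega-\ell_j}\big)\le\prod_\omega(1+2e^{-\ell_j})\le e.$$
By Markov's inequality, $\sum_\omega(a\chi'_\omega-\ell_j)_+\le1+\log(3HK)$ except with probability $1/(3HK)$. A union bound over levels and summands completes the proof. ∎

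### A.2 Proof of Lemma 4.2

We use backward induction on $h$. Apply (3.1) to the conditional law of
$$(X,\hat X)=(V^*(s_{k,h+1}),\hat v_{k,h+1}).$$
Take $(X',\hat X')$ to be the same pair in a uniformly random episode of the previous block, or $(0,0)$ in phase zero. If $Y_{k,h+1}$ were replaced by $V^*(s_{k,h+1})$, the bias of $G_{k,h}$ would be at most $m_{k,h}+B\,\mathbb E_{k,h}\epsilon_{k,h+1}^\beta$.

This replacement changes the conditional mean by at most
$$L\,\mathbb E_{k,h}\big|\mathbb E_{k,h+1}Y_{k,h+1}-V^*(s_{k,h+1})\big|.$$
The absolute value is zero at the terminal state and equals $e_{k,h+1}$ at an undecided state. At a decided state the played action is optimal, so induction bounds it by $m_{k,h+1}+C\mathbb E_{k,h+1}f_{k,h+1}$. Now use (4.1) and $f_{k,h}=e_{k,h+1}+f_{k,h+1}$. ∎

### A.3 Proof of Lemma 4.3

No constant in this proof, or in the two preceding ones, depends on $\Lambda$. Work on $\mathcal E$ and suppose that episodes $1,\dots,k_0$ are valid, where $k_0\ge0$.

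For a pair in phase $j$, put
$$\zeta(z)=\sqrt{2^{-j}(\xi_{j-1}(z)+\xi_{j-2}(z))},\qquad\sigma(z)=\sqrt{\ell_j2^{-j}}+\zeta(z),$$
with $\xi=0$ at negative indices.

**Step 1: estimation error.** At the start of any episode $k\le k_0+1$, each pair $z$ on level $h$ satisfies
$$q_{j-1}(z)\le C\sigma(z),\qquad|\hat Q(z)-Q^*(z)|\le C\big(\mathsf T_zf_{\cdot,h}+\sigma(z)\big).\tag{A.4}$$
For $j\le1$, both hold because $\sigma\ge1$. For $j\ge2$, the first follows from Lemma 4.1.

For the second, average Lemma 4.2 over $\mathcal B_{j-1}$. By Lemma 4.1, replacing the conditional means of $G$ and $f$ by their realized values costs $C\sigma$. On this block $m_{\cdot,h}$ is constant, and by (4.1) it is at most $Lq_{j-2}+C\mathsf T_zf_{\cdot,h}$. Finally, $q_{j-2}\le C\sigma$, and projection onto $[0,H]$ cannot increase the error.

**Step 2: error at a decided state.** Let $k\le k_0$, and let $\zeta_{k,h}$ be $\zeta(z_{k,h})$ in episode $k$. Phase $j$ lasts at most $2^j$ visits, so
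$$\|\zeta_{\cdot,h}\|_2^2\le2\sum_{z,j}\xi_j(z)\le C\iota.$$
If $s_{k,h}$ is decided, then $\epsilon_{k,h}=|\hat Q-Q^*|(z_{k,h})$. The quantities $\epsilon,q,f$ are bounded, and $B\min\{1,\sigma\}^\beta\le C(b_j+\zeta)$. Hence (A.4) and (4.1) give
$$e_{k,h}\le C\big((\mathsf T_hf_{\cdot,h})_k+b_j+\zeta_{k,h}\big).\tag{A.5}$$

**Step 3: true and reported errors.** We claim that for every $h$ there is a nonnegative sequence $(x_{k,h})_{k\le k_0}$ with
$$f_{k,h}\le Cd_{k,h}+x_{k,h},\qquad\|x_{\cdot,h}\|_2^2\le C\iota.\tag{A.6}$$
This is trivial for $h=H$. Assume it for $h$. At an undecided state, (A.1) gives $e_{k,h}\le c_{k,h}$. At a decided state, (A.5) gives
$$e_{k,h}\le C\big(c_{k,h}+(\mathsf T_hx_{\cdot,h})_k+\zeta_{k,h}\big).$$
Add $f_{k,h}$ and apply (A.2). This proves (A.6) for $h-1$, with constants independent of $k_0$.

**Step 4: the next episode.** At the start of episode $k_0+1$, Cauchy–Schwarz gives $\mathsf T_zx_{\cdot,h}\le2^{-j/2}\|x_{\cdot,h}\|_2$. Also $\sigma(z)\le C\sqrt{\iota2^{-j}}$, because $2^j\le2K$. Therefore (A.4) and (A.6) yield
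$$|\hat Q(z)-Q^*(z)|\le C\big(U(z)+\sqrt{\iota2^{-j}}\big).$$
Choose $\Lambda\ge1$ at least as large as this last constant. Then episode $k_0+1$ is valid. ∎

### A.4 Proof of Lemma 4.4

For a suboptimal pair, let $\bar\Delta(z)=\Delta(z)$. For a uniquely optimal pair, let $\bar\Delta(z)$ be the smallest positive gap at its state. Then $\sum_{z\notin Z_{\rm mul}}1/\bar\Delta(z)\le2\Gamma$.

If $z\notin Z_{\rm mul}$ is played at an undecided state, (A.1) gives $\bar\Delta(z)\le4W(z)$. Comparing the two summands of $W$ shows that, at every visit,
$$c_{k,h}\le2\Lambda(\mathsf T_hd_{\cdot,h})_k+g_{k,h},$$
where
$$g_{k,h}=\begin{cases}b_j&\text{at a decided state},\\2\Lambda\sqrt{\iota2^{-j}}&\text{if }z\in Z_{\rm mul},\\2\Lambda\sqrt{\iota2^{-j}}\;\mathbf 1\{8\Lambda\sqrt{\iota2^{-j}}\ge\bar\Delta(z)\}&\text{otherwise.}\end{cases}$$

For every $x>0$, a geometric sum gives
$$\sum_j2^j\sqrt{\iota2^{-j}}\;\mathbf 1\{\sqrt{\iota2^{-j}}\ge x\}\le4\iota/x.$$
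The last two cases thus contribute at most $C\iota(\Gamma+|Z_{\rm mul}|/y)$ to $\sum_k(g_{k,h}-y)_+$.

The first case involves at most one pair per state. If $b_j>y$, then $2^j<\ell_j(B/y)^{2/\beta}$. It follows that $j+1$ and $\ell_j$ are at most $C\log(SA(2+1/y))$, and that
$$2^jb_j\le\ell_jB^{2/\beta}y^{1-2/\beta}.$$
Altogether, $\sum_k(g_{k,h}-y)_+\le CR(y)$.

By (A.2),
$$\sum_k(c_{k,h}-y)_+\le CR(y/2)+4\Lambda\sum_{h'>h}\sum_k\Big(c_{k,h'}-\frac y{4\Lambda H}\Big)_+.$$
Dividing $y$ by a constant changes $R(y)$ by at most a constant factor. Backward induction on $h$ completes the proof. ∎

### A.5 Proof of Theorem 1.2

Work on $\mathcal E$. If $\Delta(z_{k,h})>0$, then the state is undecided and $c_{k,h}\ge\Delta(z_{k,h})/4$. Hence
$$\sum_{k,h}\Delta(z_{k,h})\le8\sum_{k,h}(c_{k,h}-\Delta_{\min}/8)_+\le CR(\Delta_{\min}).$$
The complement of $\mathcal E$ adds at most $H^2\le H^3\Gamma$ to the expectation of this sum.

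By monotonicity, $V^*\ge V^\pi$. Part 1 of Definition 3.1 then gives
$$(V^*-V^\pi)(s)\le\Delta(s,\pi(s))+L\,\mathbb E(V^*-V^\pi)(s').$$
Iterating yields $\mathbb E\,\mathrm{Regret}_K\le L^{H-1}\,\mathbb E\sum_{k,h}\Delta(z_{k,h})$, which proves the theorem. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Moment matching

**Lemma B.1.** *For $1\le\beta<2$ there is $c_\beta>0$ with the following property. For every integer $m\ge1$ and every $t>0$, there are symmetric laws $\nu_0,\nu_1$ on $[-t,t]$ with the same first $m$ moments and*
$$\mathbb E_{\nu_0}|\theta|^\beta-\mathbb E_{\nu_1}|\theta|^\beta\ge c_\beta(t/m)^\beta.$$

*Proof.* This is standard; for $\beta=1$ see Lemma 1 of Cai and Low (2011). By Bernstein (1938), the uniform distance on $[-1,1]$ from $|x|^\beta$ to the polynomials of degree at most $m$ is at least $c_\beta m^{-\beta}$. The Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates these polynomials and integrates $|x|^\beta$ to that distance. Its positive and negative parts each have mass $1/2$. Double them, symmetrize and rescale. ∎

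**Lemma B.2.** *Let $\nu_0,\nu_1$ be laws on $[-t,t]$, where $t\le1/4$, with the same first $m\ge1$ moments. Let $M_\theta$, $\theta\in[-t,t]^n$, be MDPs satisfying two conditions.*

1. *An episode of any policy can be simulated, without knowing $\theta$, from one sample $(I,Z)$, where $I$ is uniform on $[n]$ and $Z\sim\mathrm{Ber}(1/2+\theta_I)$.*
2. *There are sets $\Theta_0,\Theta_1$ with $\nu_b^{\otimes n}(\Theta_b)\ge7/8$ such that $\Delta(s_1,a_2)\ge\Delta$ on $\Theta_0$ and $\Delta(s_1,a_1)\ge\Delta$ on $\Theta_1$.*

*Then every algorithm has expected regret at least $\frac\Delta4\min\{K,K_0\}$ for some $\theta\in\Theta_0\cup\Theta_1$, where*
$$K_0=\Big\lfloor\frac{m\,n^{1-2/m}}{200\,t^2}\Big\rfloor.$$

*Proof.* Let $T=\min\{K,K_0\}$. We compare the laws of $T$ samples under the two product priors. Condition on the indices, and let $N_i$ count the occurrences of $i$. Both laws then factor over $i$.

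Encode the outcomes for index $i$ as signs $x_1,\dots,x_{N_i}$. Their density relative to uniform signs is $\mathbb E_{\nu_b}\prod_l(1+2\theta x_l)$. The two densities have the same Fourier coefficients up to degree $m$. At degree $l>m$, the coefficients differ by at most $2(2t)^l$. By Parseval and Cauchy–Schwarz, the total variation distance satisfies
$$\mathrm{TV}_i^2\le\sum_{l>m}\binom{N_i}l(2t)^{2l}.$$

We have $\mathbb E\binom{N_i}l=\binom Tln^{-l}\le(eT/(nl))^l$. Put $y=4et^2T/(nm)$, so that $y\le n^{-2/m}/16$. Then $\mathbb E\,\mathrm{TV}_i^2\le\sum_{l>m}y^l\le y^m$. The distance between the full laws is therefore at most $ny^{m/2}\le1/4$.

Let $\phi$ be the fraction of the first $T$ episodes that begin with $a_2$. By condition 1, $\mathbb E_0\phi+\mathbb E_1(1-\phi)\ge3/4$. Restricting these expectations to $\Theta_0$ and $\Theta_1$ loses at most $1/4$ in total. Hence, for some $\theta\in\Theta_0\cup\Theta_1$, the expected fraction of wrong first actions is at least $1/4$. By monotonicity, each wrong first action costs at least $\Delta$. ∎

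### B.2 Proof of Lemma 5.1

For $v\in\mathbb R^N$, let $\Phi(v)$ be $\rho$ applied to a uniformly random coordinate of $v$. This function is concave, positively homogeneous and symmetric. Thus
$$\Phi(v)=\min_{w\in\mathcal W_N}\langle w,v\rangle\tag{B.1}$$
for a compact, convex, permutation-invariant set $\mathcal W_N$. By monotonicity and the translation property, its elements are probability vectors. Swapping two weights shows that every minimizer satisfies
$$v_i<v_{i'}\ \Longrightarrow\ w_i\ge w_{i'}.\tag{B.2}$$

For even $N$, the number $\kappa$ is the maximum over $w\in\mathcal W_N$ of the mass of the heavier half of the coordinates minus the mass of the lighter half. So $0\le\kappa\le1$.

If $\kappa=0$, every such $w$ is uniform, and $\rho$ equals the mean on laws with rational probabilities. Any finitely supported law lies, in stochastic order, between two such laws with arbitrarily close means. Hence $\rho=\mathbb E$.

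For any $X$, the variable $X-\min X$ is stochastically dominated by a multiple of $\mathrm{Ber}(d/(d+1))$ when $d$ is large. If all $\gamma_d$ vanish, it follows that $\rho(X)=\min X$. ∎

**The minimum.** For $\rho=\min$, give $a_1$ value $1/2$ at $s_1$. Let $a_2$ lead, with probability $1/(4K)$, to a state whose better action pays $\mathrm{Ber}(1/2\pm1/4)$. Otherwise it leads to a state of value 1. All positive gaps are at least $1/4$, and the sign determines the best first action. The two observation laws are within total variation distance $1/4$, so the regret is $\Omega(K)$ for one of the signs.

### B.3 Proof of Theorem 5.2

With $c_1$ from Lemma B.1, set
$$m=\lceil\log S\rceil,\qquad J=\Big\lceil\frac{8dm}{c_1\gamma}\Big\rceil,\qquad t=\frac{16m\Delta}{c_1\kappa\gamma}.$$
Let $n$ be the largest multiple of $dJ$ with $3n+3\le S$. For $S\ge S_0$ we have $n\ge S/4$. The assumption on $\Delta$ ensures $t\le1/(8J)$.

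Take the priors of Lemma B.1 with $\beta=1$, and write
$$D=\mathbb E_{\nu_0}|\theta|-\mathbb E_{\nu_1}|\theta|\ge c_1t/m.$$

**Values.** For $i$ in group $j$, we have $V^*(y_i)=1/2+v_i(\theta)$, where
$$v_i(\theta)=\frac14+\frac j{4J}-\kappa|\theta_i|\in[1/4,1/2].$$
Every value in a lower group is strictly smaller than every value in a higher group. Append $n/d$ zero coordinates to $v(\theta)$ to represent the chain. Then
$$Q^*(s_1,a_2)=\tfrac12+\Phi(v(\theta)),\qquad Q^*(s_1,a_1)=\tfrac12+\tau.$$

**Typical parameters.** Let $\Theta_b$ be the set on which the average of $|\theta_i|$ in every group is within $D/4$ of $\mathbb E_{\nu_b}|\theta|$. By Chebyshev's inequality and a union bound,
$$\nu_b^{\otimes n}(\Theta_b^c)\le\frac{16J^2m^2}{c_1^2n}\le\frac18$$
for $S\ge S_0$.

**Separation.** Fix $\theta^0\in\Theta_0$ and $\theta^1\in\Theta_1$. Let $w$ attain the minimum in (B.1) at $v(\theta^1)$, and put $x_i=|\theta_i^0|-|\theta_i^1|$. Then
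$$\Phi(v(\theta^1))-\Phi(v(\theta^0))\ge\kappa\sum_{i\le n}w_ix_i.\tag{B.3}$$
Here $|x_i|\le t$, and every group average of $x_i$ is at least $D/2$.

Monotonicity and homogeneity give $\Phi(v(\theta^1))\ge\gamma/4$. Since $v_i\le1/2$, this implies $\sum_{i\le n}w_i\ge\gamma/2$.

By (B.2), each of the $n/d$ zero coordinates has weight at least $\max_{i\le n}w_i$. This maximum is therefore at most $d/n$. Again by (B.2), the weights are nonincreasing from one group to the next. So the oscillations of $w$ within the $J$ groups sum to at most $d/n$.

Replacing each $w_i$ by its group average thus changes $\sum_iw_ix_i$ by at most $t(n/J)(d/n)=td/J$. Consequently,
$$\sum_{i\le n}w_ix_i\ge\frac{\gamma D}4-\frac{td}J\ge\frac{\gamma D}8.$$
The difference in (B.3) is at least $\kappa\gamma D/8\ge2\Delta$.

**Conclusion.** Set $\tau=\Delta+\sup_{\theta\in\Theta_0}\Phi(v(\theta))$, which lies in $[0,1/2]$. Condition 2 of Lemma B.2 holds, and $M_\theta\in\mathcal M(S,3,\Delta)$ on $\Theta_0\cup\Theta_1$.

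For condition 1, use $I$ to choose the state on level 2. Use $Z$ as the reward of $a_1$ at $y_I^+$, and $1-Z$ as its reward at $y_I^-$.

Since $n^{-2/m}\ge e^{-2}$, we have $K_0\ge c'\kappa^2\gamma^2S/(\Delta^2\log S)$ for an absolute $c'>0$. Lemma B.2 proves the theorem. ∎

### B.4 Proof of Theorem 1.3

Both parts use the following reduction.

**Proposition B.3.** *Let $u$ be regular, $R\ge1$ and $H\ge4R+8$. There is $c_0=c_0(u,R)>0$ with the following property. Let $|x|\le R$, and let $\nu_0,\nu_1$ be laws on $[-t,t]$, where $t\le1/4$, with the same first $m$ moments. Put*
$$D=|\mathbb E_{\nu_1}u(x+\theta)-\mathbb E_{\nu_0}u(x+\theta)|.$$
*If $0<\Delta\le c_0D$ and $n\ge(t/\Delta)^2$, then for $\rho=\rho_u$,*
$$\mathfrak R_K(n+4H,H,\Delta)\ge\tfrac\Delta4\min\{K,K_0\}.$$

*Proof.* Label the priors so that $\nu_1$ has the larger expectation, and put $v=H/2$. A chain starting on level 2 or 3 can have any value in $[v-R-2,v+R+2]$.

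Create states $y_1,\dots,y_n$ on level 2. At $y_i$, action $a_1$ pays $\mathrm{Ber}(1/2+\theta_i)$ and action $a_2$ pays zero. Both lead to a common chain of value $v+x-1/2$. Thus $V^*(y_i)=v+x+\theta_i$.

Both actions at $s_1$ pay zero. Action $a_1$ enters a chain of value $\tau$. Action $a_2$ moves to a uniformly random $y_i$ with probability $q$, and to chains of values $v\pm1$ with probabilities $p_\pm$. There are at most $n+4H$ states.

Regularity gives $u'(-1)>1>u'(1)$. Choose $q=q(u,R)>0$ small enough that
$$(1-q)u'(-1)\ge1\ge qu'(-R-1)+(1-q)u'(1).$$
By the intermediate value theorem, there are $p_\pm\ge0$ with $p_-+p_+=1-q$ and
$$q\,\mathbb E_{\nu_0}u'(x+\theta)+p_-u'(-1)+p_+u'(1)=1.\tag{B.4}$$

Let $X_b$ be the next-state value after $a_2$, with the empirical law of the $\theta_i$ replaced by $\nu_b$. The formula for $\rho_u$ also applies to these bounded variables. By (B.4), $\eta=v$ attains the supremum for $X_0$. Using the same $\eta$ for $X_1$ gives
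$$\rho_u(X_1)\ge\rho_u(X_0)+qD.$$
Let $\tau$ be the midpoint of these two values.

On the relevant range, $\rho_u$ is Lipschitz with a constant $L_1=L_1(u,R)$. The expected $L^1$ distance between the empirical and true distribution functions of $\theta$ is at most $t/\sqrt n\le\Delta$. By quantile coupling and Markov's inequality, with probability at least $7/8$ under prior $b$,
$$|Q^*(s_1,a_2)-\rho_u(X_b)|\le8L_1\Delta.$$
Take $c_0=q/(16L_1+2)$. Then $qD/2-8L_1\Delta\ge\Delta$, and Lemma B.2 applies. ∎

**Part (a).** Take $R=x=1$, $H=12$, $n=S-48$ and $m=\lceil\log S\rceil$. The priors of Lemma B.1 are symmetric, so
$$D\ge\frac{c_\beta}{2\beta}(t/m)^\beta.$$
Choose $t=C_1m\Delta^{1/\beta}$, with $C_1=C_1(\beta)$ large enough that $c_0D\ge\Delta$. The hypotheses of the theorem ensure $t\le1/4$ and $n\ge(t/\Delta)^2$. Finally, $K_0\ge c'S\Delta^{-2/\beta}/\log S$ for some $c'=c'(\beta)>0$. Proposition B.3 gives the claim.

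**Part (b), upper bound.** Apply Theorem 1.2 and Proposition 3.2(b) with any $\beta\in[1,\beta(u))$, or with $\beta=1$ if $\beta(u)=1$. On $\mathcal M(S,H,1/S)$ with $K=S^3$, the regret is $\widetilde O(S^{2/\beta})$. Let $\beta$ increase to $\beta(u)$.

**Part (b), lower bound.** If $\beta(u)=2$, the usual $\Omega(1/\Delta)$ lower bound for a two-armed Bernoulli bandit at $s_1$ suffices. Otherwise fix $\beta\in(\beta(u),2)$. Choose $R$ such that $u'$ is not $(\beta-1)$-Hölder on $[-R+1,R-1]$. Fix $H\ge4R+8$ and an integer $m\ge2$.

Let $\omega_r(\delta)$ be the largest absolute $r$-th finite difference of $u$ within $[-R,R]$, over steps at most $\delta$. Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2) states that
$$\omega_2(\delta)\le C_{m,R}\,\delta^2\Big(\max_{[-R,R]}|u|+\int_\delta^{2R}\omega_{m+1}(y)y^{-3}\,dy\Big),\qquad0<\delta\le1.$$
If $\omega_{m+1}(\delta)=O(\delta^\beta)$, this gives $\omega_2(\delta)=O(\delta^\beta)$. But by concavity,
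$$0\le u'(y)-u'(y+\delta)\le2\omega_2(\delta)/\delta$$
whenever $y,y+\delta\in[-R+1,R-1]$ and $\delta\le1$. That would contradict the choice of $R$.

Hence there are arbitrarily small $\delta$, each with a point $|x|\le R$, such that
$$\Big|\sum_{l=0}^{m+1}(-1)^l\binom{m+1}lu(x+l\delta)\Big|\ge\delta^\beta.$$
Put mass $2^{-m}\binom{m+1}l$ at $l\delta$, using even $l$ for one prior and odd $l$ for the other. These priors match $m$ moments, with $t=(m+1)\delta$ and $D\ge2^{-m}\delta^\beta$.

Take $S=\lceil2^m/(c_0\delta^\beta)\rceil$, $\Delta=1/S$ and $n=S-4H$. Then $\Delta\le c_0D$ and $t=O(S^{-1/\beta})$. Since $\beta<2$, we also have $(t/\Delta)^2=o(S)$. Proposition B.3 gives
$$\mathfrak R_{S^3}(S,H,1/S)=\Omega\big(S^{2/\beta-2/m}\big)$$
along this sequence of $S$. Let $m\to\infty$, and then let $\beta$ decrease to $\beta(u)$. ∎

## Appendix C. Proof of Proposition 3.2

**(a)** Take $\psi_\mu\equiv\lambda\rho(\mu)$ and $w_\mu\equiv1-\lambda$. The left side of (3.1) is then $\lambda|\rho(X)-\rho(\hat X')|$. Quantile coupling gives $|\rho(X)-\rho(X')|\le L_0H\,\mathrm{Kol}(X,X')$. Also $|\rho(X')-\rho(\hat X')|\le L_0\mathbb E|X'-\hat X'|$. These two bounds prove (3.1). The remaining requirements hold because $L_0\ge1$.

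**(b)** Constants here depend on $u,\beta,H$. Put $F(\eta)=\eta+\mathbb Eu(X-\eta)$. It has a maximizer $\eta^*\in[0,H]$, at which $\mathbb Eu'(X-\eta^*)=1$. Evaluating the objective of $Y$ at $\eta^*$ proves part 1 of Definition 3.1 with constant $u'(-H)$.

For $x\ge0$ and arguments in $[0,H]$, regularity gives $F'(\eta^*+x)\le1-e^{ax}$ and $F'(\eta^*-x)\ge1-e^{-ax}$. Hence
$$F(\eta^*)-F(\eta)\ge(\eta-\eta^*)^2/C\qquad\text{for }\eta\in[0,H].\tag{C.1}$$

Let $\hat\eta\in[0,H]$ be the maximizer for $\mu$, and define the uniformly bounded functions
$$w_\mu(y)=u'(y-\hat\eta),\qquad\psi_\mu(y)=\hat\eta+u(y-\hat\eta)-y\,w_\mu(y).$$
For $x,y\in[0,H]$, concavity and Hölder continuity give
$$0\le\psi_\mu(y)+w_\mu(y)x-\hat\eta-u(x-\hat\eta)\le C|x-y|^\beta.\tag{C.2}$$
Thus $\mathbb E[\psi_\mu(\hat X)+w_\mu(\hat X)X]$ is within $C\,\mathbb E|X-\hat X|^\beta$ of $F(\hat\eta)$. It remains to bound $g=F(\eta^*)-F(\hat\eta)$.

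Let $\tilde F$ be the objective for $X'$. Using concavity, the identity $\mathbb Ew_\mu(\hat X')=1$, and (C.2), we get for every $\eta$
$$\tilde F(\eta)\le\mathbb E[\psi_\mu(\hat X')+w_\mu(\hat X')X']\le\tilde F(\hat\eta)+C\,\mathbb E|X'-\hat X'|^\beta.$$
Since $u'$ is monotone and bounded on $[-H,H]$, integration by parts gives $|F'-\tilde F'|\le C\,\mathrm{Kol}(X,X')$ on $[0,H]$. Together with (C.1), this yields
$$g\le C\,\mathbb E|X'-\hat X'|^\beta+C\,\mathrm{Kol}(X,X')\sqrt g.$$
Therefore $g\le C\big(\mathbb E|X'-\hat X'|^\beta+\mathrm{Kol}(X,X')^2\big)$. Since $\mathrm{Kol}\le1$ and $\beta\le2$, inequality (3.1) follows. ∎
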